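# Symmetric CES Economies: Convergence of Tâtonnement, an FPTAS, and Hardness with One Asymmetric Entry

Claude

*Autonomous unpublished manuscript*

**Abstract** We study exchange economies in which each of $n$ traders owns one good and has a CES utility, with a common elasticity of substitution $\sigma\in[0,1)$ and a positive coefficient matrix. Let $R$ be the ratio of the largest coefficient to the smallest. If the matrix is symmetric, we prove that multiplicative tâtonnement, with any step size in $(0,1]$, converges to an equilibrium from every positive starting point, although there may be exponentially many equilibria. For $\sigma>0$, a fixed step size and equal starting prices, it clears every market to within $\varepsilon$ in a number of rounds polynomial in $\log n$, $R$, $1/\sigma$ and $1/\varepsilon$. A second method reaches this accuracy in every symmetric economy of the class with $O(n^2\varepsilon^{-3}\log n\log(nR))$ operations, and gives a fully polynomial-time approximation scheme (FPTAS). In contrast, for every rational $\sigma\in(0,1/2)$ there is a constant $\varepsilon>0$ for which the problem is PPAD-hard, even if $R$ is polynomial in $n$ and the matrix is symmetric except for one entry.

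**Keywords** Arrow-Debreu equilibrium · CES and Leontief utilities · tâtonnement · FPTAS · PPAD

## 1 Introduction

Let $A$ be an $n$ by $n$ matrix with positive entries, $n\ge2$, and let $0\le\sigma<1$ and $\alpha=1-\sigma$. For a price vector $p$, put

$$x_j=p_j^{\alpha},\qquad d_j(p)=p_j^{-\sigma}\sum_i\frac{a_{ij}\,p_i}{(Ax)_i}.\tag{1}$$

Prices must be positive if $\sigma>0$. If $\sigma=0$, we allow any nonzero $p\ge0$ and set $0^0=1$. The number $d_j$ is the demand for good $j$ in the economy described in Section 2, where each good has unit supply. We call $p$ an *$\varepsilon$-equilibrium* if

$$d_j(p)\le1+\varepsilon\ \text{ for all } j,\qquad d_j(p)\ge1-\varepsilon\ \text{ whenever } p_j>0,\tag{2}$$

and an *equilibrium* if this holds with $\varepsilon=0$. Throughout, $e$ is the all-ones vector and $R=\max a_{ij}/\min a_{ij}$.

Zhu, Dang and Ye [21] gave an FPTAS for the Leontief case $\sigma=0$ with symmetric $A$, and they interpreted symmetry as bilateral trade balance. Their result raises three questions. Is this tractability special to Leontief utilities? Can the market itself find an equilibrium? How much symmetry is needed?

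We take the last question first. For each rational $\sigma\in(0,1/2)$, a single asymmetric entry makes (2) PPAD-hard for a constant $\varepsilon$ (Theorem 3). For symmetric $A$ and every $\sigma\in[0,1)$, we then solve (2) in a number of operations that is nearly linear in the size of $A$ and cubic in $1/\varepsilon$ (Theorem 4). Thus, for each such $\sigma\in(0,1/2)$, one entry separates an FPTAS from the absence of any polynomial-time approximation scheme, unless PPAD has polynomial-time algorithms.

Finally, we consider the tâtonnement

$$p_j^{t+1}=p_j^t\bigl(1+\eta\,(d_j(p^t)-1)\bigr),\qquad 0<\eta\le1,\tag{3}$$

in which each price responds only to its own excess demand. For symmetric $A$ it converges to an equilibrium from every positive starting point, however strong the complementarities are (Theorem 5).

The positive results rest on one social potential function. Symmetry makes the flow of money a reversible Markov chain at every price vector, and the stationary distribution of that chain determines the gradient of the potential. The negative result uses the fact that a trade network with one return link can be made symmetric on all its other links.

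## 2 Connection to Competitive Markets and Trade Models

### 2.1 The Arrow-Debreu economy with CES utilities

Trader $i$ owns one unit of good $i$, sells it, and buys a bundle $y$ that maximizes

$$u_i(y)=\Bigl(\sum_j a_{ij}^{1/\sigma}y_j^{(\sigma-1)/\sigma}\Bigr)^{\sigma/(\sigma-1)}\quad(\sigma>0),\qquad u_i(y)=\min_j\frac{y_j}{a_{ij}}\quad(\sigma=0).$$

She spends the fraction

$$s_{ij}=a_{ij}x_j/(Ax)_i$$

of her income $p_i$ on good $j$, and total demand is given by (1). The matrix $S=(s_{ij})$ is stochastic, and $p_jd_j=\sum_ip_is_{ij}$. Hence $\sum_jp_jd_j=e^Tp$, which is Walras' law. Demand does not change when $p$, or a row of $A$, is multiplied by a positive number. For $p>0$ the same formulas apply to any nonnegative matrix without a zero row.

The two closest earlier results are the following.

**Theorem 1** *(Zhu, Dang and Ye [21]) Let $\sigma=0$ and let $A$ be positive and symmetric. The equilibria correspond to the KKT points of $\max\{p^TAp: e^Tp=1,\ p\ge0\}$. An approximate KKT point with complementarity gap at most $\varepsilon\max a_{ij}$ can be computed in $O(n^4\varepsilon^{-1}\log\log\varepsilon^{-1})$ arithmetic operations.*

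**Theorem 2** *(Codenotti et al. [9]; Chen, Paparas and Yannakakis [7]) Consider CES exchange economies with general coefficients and endowments, and a fixed rational $\sigma$. Approximate equilibria can be computed in polynomial time if $1/2\le\sigma<1$. If $0<\sigma<1/2$, it is PPAD-hard to find prices at which no excess demand exceeds an inverse polynomial.*

Huang and Teng [17] proved the corresponding hardness for Leontief economies. Hardness at constant accuracy is known when linear utilities are mixed with a non-monotone family [18], and for separable piecewise-linear utilities [12]. To our knowledge it was not known for economies with CES utilities alone, even without a symmetry requirement.

### 2.2 Symmetry in trade models

Suppose that trader $j$ owns $w_j$ units and that $a_{ij}=b_ik_{ij}c_j$ with $k_{ij}=k_{ji}$. Take the whole stock of each good as its unit, and multiply row $i$ by $c_iw_i^{-\alpha}/b_i$. The resulting matrix is symmetric.

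Our class therefore includes the gravity model of Anderson and van Wincoop [3] with symmetric trade costs, arbitrary country sizes and $\sigma<1$. It is known in that literature that symmetry reduces the equilibrium conditions to one equation per country and balances trade bilaterally [2, 3]. Lemma 4 below is a form of this fact.

Symmetry does not give uniqueness. Let $0<\sigma<1/2$ and $A=I+\tau ee^T$. By Lemma 4, the equilibria, up to scale, are given by the positive solutions of $x_j=\max\{(Ax)_j,0\}^{\alpha/\sigma}$. For $\tau=0$, every $x\in\{0,1\}^n$ is a nondegenerate solution. By the implicit function theorem, there are at least $2^n-1$ isolated equilibria for small $\tau>0$.

### 2.3 Price adjustment

Tâtonnement converges under gross substitutability [4, 10], which for CES utilities means $\sigma\ge1$. Scarf [19] showed that it can fail with three traders, each owning one good, when goods are complements.

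With fixed budgets there is a convex potential, and convergence extends to complements [8]. For CES exchange economies, a recent preprint [16] proves convergence under a contraction condition that ties the elasticity to the dispersion of tastes and endowments. Convergent dynamics are also known for markets of chores [6]. Theorem 5 concerns exchange economies of goods, and it needs neither convexity of the equilibrium set nor any relation between $\sigma$ and $R$.

## 3 Hardness with One Asymmetric Entry

**Theorem 3** *For every rational $\sigma\in(0,1/2)$ there is a constant $\varepsilon>0$ such that finding an $\varepsilon$-equilibrium is PPAD-hard. This holds for matrices with positive integer entries, bounded by a polynomial in $n$, that differ from a symmetric matrix in one entry.*

We reduce from Pure-Circuit, which is PPAD-complete [11]. An instance is a set of nodes, each of which is the output of exactly one gate. One must give each node a value in $\{0,1,\bot\}$ so that all gates are satisfied.

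- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and it must be 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

We may assume that each node is an input of at most one gate, since further uses can be served by the leaves of a tree of PURIFY gates.

### 3.1 An amplifier

Fix a rational $\kappa\in(\sigma/\alpha,1)$. This interval is nonempty because $\sigma<1/2$. Consider two traders labelled $+,-$ who buy two other goods labelled $+,-$. Each trader has coefficient $1+\kappa$ on the good of her own sign and $1-\kappa$ on the other. These are the mirror-image tastes of Gjerstad's example [15], which is also used in [7]. Here we arrange them in an acyclic chain.

Let $r$ and $r'$ be the logarithms of the ratios, $+$ over $-$, of the two incomes and of the two prices. Put

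$$h(t)=\log\frac{(1+\kappa)\exp t+1-\kappa}{(1-\kappa)\exp t+1+\kappa}.$$

The function $h$ is odd, increasing, bounded and Lipschitz, and $h'(0)=\kappa$. By (1), the demands $D_\pm$ of the pair for the two goods satisfy

$$\log(D_+/D_-)=h\bigl(r-h(\alpha r')\bigr)-\sigma r'.\tag{4}$$

The right side decreases in $r'$ at rate at least $\sigma$. It therefore has a unique zero $r'=F(r)$, and

$$|r'-F(r)|\le|\log(D_+/D_-)|/\sigma.\tag{5}$$

The function $F$ is also odd, increasing, bounded and Lipschitz. Since $\alpha\kappa^2-\kappa+\sigma=(\alpha\kappa-\sigma)(\kappa-1)<0$, we have

$$F'(0)=\frac{\kappa}{\sigma+\alpha\kappa^2}>1.$$

So $F$ has a least positive fixed point $r^*$, and $r<F(r)<r^*$ on $(0,r^*)$. This gives

**Lemma 1** *$F$ maps $[-r^*,r^*]$ into itself, and its iterates satisfy $F^L(\pm r)\to\pm r^*$ as $L\to\infty$, for every $r\in(0,r^*]$.*

### 3.2 The trade network

Define

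$$P(r)=\frac{2}{1+\exp(-r)},\qquad \psi(r)=\frac{P(r)^\alpha}{1+P(r)^\alpha},\qquad \psi_0=\psi(-r^*),\qquad\psi_1=\psi(r^*).$$

The function $\psi$ is increasing and Lipschitz. Choose rationals $t_0,t_1,t_2$ and $\omega>0$ such that each of

$$t_0-2\psi_0,\quad\psi_0+\psi_1-t_0,\quad t_1-\psi_0,\quad t_2-t_1,\quad\psi_1-t_2$$

is at least $3\omega$.

Each node $w$ will carry a signal $y_w\in(0,1)$. If $w$ is the output of a NOR gate with inputs $u,u'$, put $\ell_w=t_0-y_u-y_{u'}$. If $w$ is the $k$th output of a PURIFY gate with input $u$, put $\ell_w=y_u-t_k$.

The construction uses three more constants, $\theta$, $L$ and $\varepsilon$, which will be chosen in that order. We build a nonnegative matrix $C$ with the following traders. All coefficients not mentioned are zero.

- **Chains.** For each node $w$ there are traders $(w,k,\pm)$, $0\le k\le L$. For $k<L$, the pair $(w,k,\pm)$ buys the goods $(w,k+1,\pm)$ as in Section 3.1. The pair $(w,L,\pm)$ buys only the good of the sink.
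- **Readers.** For each node $w$, and each input $u$ of the gate that outputs $w$, there is a reader with coefficient 1 on two goods. The first is $(u,L,+)$. The second, her *target*, is $(w,0,+)$ for a NOR gate and $(w,0,-)$ for a PURIFY gate. Her nominal income is $\theta$.
- **Suppliers.** Each good $(w,0,\pm)$ has a supplier who buys only that good. The nominal income of the supplier is $1+\theta(t_0-2)$ if the good is a NOR target, $1+\theta(t_k-1)$ if it is the target for the $k$th output of a PURIFY gate, and 1 otherwise.
- **Source and sink.** The source $o$ buys the good of each reader and supplier $j$. The coefficient is a rational within a factor $1\pm\varepsilon$ of $N_j^\sigma$, where $N_j$ is the nominal income. The source may also have a coefficient $H\ge0$ on her own good. The sink $z$ has coefficient 1 on one good, either $o$ or $z$.

Each good $(u,L,+)$ has at most two readers.

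**Lemma 2** *There are constants $\theta,L,\varepsilon$, depending only on $\sigma$, such that a solution of the circuit can be computed in polynomial time from any $\varepsilon$-equilibrium of $C$.*

*Proof* Constants in $O(\cdot)$ below depend only on $\sigma$ and the choices of $\kappa,t_0,t_1,t_2$. We write $o(1)$ for a term that tends to zero with $\varepsilon$, for fixed $\theta$ and $L$, uniformly over circuits, nodes and $\varepsilon$-equilibria.

The quantity $p_o/(Cx)_o$ is homogeneous of degree $\sigma>0$, so we may scale $p$ to make it 1. The good of a reader or supplier $j$ is bought only by the source. Hence $p_j^\sigma d_j=c_{oj}$, and $p_j=N_j+o(1)$. Let $r_k=\log(p_{(w,k,+)}/p_{(w,k,-)})$, and define

$$y_w=\frac{p_{(w,L,+)}^\alpha}{1+p_{(w,L,+)}^\alpha}.$$

Recall that $p_jd_j$ is the money spent on good $j$. Thus $p_{(w,0,\pm)}=1+O(\theta)+o(1)$. A reader of $u$ therefore spends $\theta(1-y_u)+O(\theta^2)+o(1)$ on her target. Adding the supplier's money, we find that, up to an error $O(\theta^2)+o(1)$, a NOR target has price $1+\theta\ell_w$, a PURIFY target has price $1-\theta\ell_w$, and the other good of the pair has price 1. In both cases

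$$r_0=\theta\ell_w+O(\theta^2)+o(1).\tag{6}$$

For $1\le k<L$, the goods $(w,k,\pm)$ are bought only by the preceding pair. By (5), $r_k=F(r_{k-1})+o(1)$, and so $r_{L-1}=F^{L-1}(r_0)+o(1)$.

Each pair passes all its money to the next pair, and the last pair receives at most $2\theta+o(1)$ more from readers. The prices of the last pair therefore sum to $2+O(\theta)+o(1)$.

For this last pair, $D_+\le1+\varepsilon$ and $D_-\ge1-\varepsilon$. Since $h$ is bounded, (4) gives $r_L\ge-O(1)$, so $p_{(w,L,+)}$ is bounded below by a positive constant. The readers thus demand only $O(\theta)+o(1)$ units of this good. Now (5) gives $r_L=F(r_{L-1})+O(\theta)+o(1)$, and we obtain

$$y_w=\psi\bigl(F^L(r_0)\bigr)+O(\theta)+o(1).\tag{7}$$

Choose $\theta$ so small that the $O(\cdot)$ terms in (6) and (7) are at most $\theta\omega/6$ and $\omega/6$ in absolute value, and $3\theta\le r^*$. Note that $|\ell_w|\le2$ and $\omega<1$. By Lemma 1, choose $L$ so that $\psi(F^L(\pm\theta\omega/2))$ is within $\omega/6$ of $\psi(\pm r^*)$. Finally, choose $\varepsilon$ so that the $o(1)$ terms in (6) and (7) are at most $\theta\omega/6$. Then $|r_0|\le r^*$, and

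$$\psi_0-\tfrac\omega2\le y_w\le\psi_1+\tfrac\omega2,\qquad \ell_w\ge\omega\Rightarrow y_w\ge\psi_1-\tfrac\omega2,\qquad\ell_w\le-\omega\Rightarrow y_w\le\psi_0+\tfrac\omega2.$$

Using a constant-precision approximation of $y_w$, give $w$ the value 1 whenever $y_w\ge\psi_1-\omega/2$, and only if $y_w\ge\psi_1-\omega$. Assign 0 in the same way near $\psi_0$, and assign $\bot$ otherwise.

At a NOR gate, two inputs 0 give $\ell_w\ge t_0-2\psi_0-2\omega\ge\omega$. An input 1 gives $\ell_w\le t_0-\psi_0-\psi_1+2\omega\le-\omega$.

At a PURIFY gate, an input 0 makes both values of $\ell$ at most $-\omega$, and an input 1 makes both at least $\omega$. The two values always differ by $t_2-t_1\ge3\omega$, so one of them has absolute value at least $\omega$. All gates are satisfied. □

### 3.3 Making the network symmetric

Give level 0 to the source, level 1 to the readers and suppliers, level $k+2$ to $(w,k,\pm)$, and level $L+3$ to the sink. Let $C'$ consist of the entries $c_{ij}$ with $\operatorname{lev}(i)<\operatorname{lev}(j)$, and zeros elsewhere. Then $C-C'$ contains only $c_{oo}=H$ and the entry of the sink. Define

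$$a_{ij}=1+K^{\operatorname{lev}(i)+1}c_{ij}+K^{\operatorname{lev}(j)+1}c'_{ji}.\tag{8}$$

This matrix is positive. It is symmetric if the sink buys her own good, and symmetric except for $a_{zo}$ if she buys good $o$. Geometric weights are a familiar way to suppress back-reaction in such reductions; see [13].

**Lemma 3** *Let $N=n(1+H)$. There is an integer $K=N^{O(1)}$ with the following property. Let $p$ be an $(\varepsilon/2)$-equilibrium of (8) with $e^Tp=1$. Suppose that $p_i\ge1/(2n)$ for some trader $i$ from whom every good can be reached along positive entries of $C$. Then $p$ is an $\varepsilon$-equilibrium of $C$.*

*Proof* Divide row $i$ of $A$ by $K^{\operatorname{lev}(i)+1}$, and call the result $\tilde A$. Since $c'_{ji}>0$ implies $\operatorname{lev}(j)<\operatorname{lev}(i)$, we have

$$c_{ij}\le\tilde a_{ij}\le c_{ij}+O(1/K).$$

The positive entries of $C$, other than $H$, lie between two positive constants. If $c_{ij}>0$ and $i\ne j$, then

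$$2\ge d_j\ge p_j^{-\sigma}\,p_i\,c_{ij}/(\tilde Ax)_i\ge p_j^{-\sigma}\,p_i/O(N).$$

Thus $p_j\ge(p_i/O(N))^{1/\sigma}$. A shortest path along positive entries of $C$ has length at most $2L+7$. Hence all prices are at least $N^{-B}$, for a constant $B$ that does not depend on $K$.

It follows that $(Cx)_i\ge N^{-O(1)}$ for all $i$. By (1), the demands under $\tilde A$ and under $C$ differ by at most $N^{O(1)}/K$, which is at most $\varepsilon/2$ for a suitable $K$. □

*Proof of Theorem 3* Take $H=0$ and let the sink buy good $o$. Then every good can be reached from every trader, and some price is at least $1/n$. By Lemmas 2 and 3, an $(\varepsilon/2)$-equilibrium of (8) yields a solution of the circuit. The number of levels is constant and the entries of $C$ have a constant common denominator. So a constant multiple of $A$ has integer entries of size $n^{O(1)}$. □

## 4 A Social Potential and FPTAS

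From now on $A$ is positive and symmetric, and $\sigma\in[0,1)$.

### 4.1 The potential function

Define

$$\Psi(p)=x^TAx,\qquad g_j=\frac{(Ax)_j}{p_j^\sigma},\qquad\Phi(p)=\frac1{2\alpha}\log\Psi(p)-\log e^Tp.$$

For $\sigma=0$, the function $\Psi$ is the quadratic objective of [21]. We have $\Psi=\sum_jp_jg_j$ and $\partial\Psi/\partial p_j=2\alpha g_j$.

The function $\Phi$ is invariant under scaling. On the simplex we have $x\le e$, so $\Psi(p)\le e^TAe=n^{2\alpha}\Psi(e/n)$. Therefore

$$\Phi(p)\le\Phi(e/n)+\log n.\tag{9}$$

**Lemma 4** *We have*

$$d_j=g_j\sum_i s_{ji}/g_i.\tag{10}$$

*If, for some $\mu>0$, all $g_j\le\mu\exp\tau$ and $g_j\ge\mu\exp(-\tau)$ whenever $p_j>0$, then all $d_j\le\exp(2\tau)$ and $d_j\ge\exp(-2\tau)$ whenever $p_j>0$. The equilibria are exactly the price vectors that satisfy this condition with $\tau=0$.*

*Proof* Since $p_i/(Ax)_i=x_i/g_i$, symmetry turns (1) into $d_j=p_j^{-\sigma}\sum_ia_{ji}x_i/g_i$. This is (10). The weight $s_{ji}$ is positive exactly when $p_i>0$, which gives the bounds on $d_j$.

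At an equilibrium, let $j$ maximize $g_j$. Then (10) and $d_j\le1$ force $g_i=g_j$ for every $i$ with $p_i>0$. □

Trader $i$ spends $p_is_{ij}=a_{ij}x_ix_j/g_i$ on good $j$. So at an equilibrium the trade between every two traders is balanced.

### 4.2 Ascending and descending phases

Ascent on $\Phi$ alone does not give (2), because a good with a tiny price can be far from clearing and have almost no effect on $\Phi$. We therefore count price changes in two ways. The potential limits the number of epochs. Within an epoch, monotonicity limits the number of changes to each price. Counts of the second kind are familiar from packing and covering algorithms [20].

Let $0<\varepsilon<1$, $\delta=\varepsilon/8$ and $b=\delta/32$. Start from $p=e/n$ and repeat the following *epoch*.

1. Scale $p$ so that $e^Tp=1$. Set $\mu=\Psi(p)$, and keep $\mu$ fixed during the epoch.
2. While some $g_j>\mu\exp(2\delta)$, raise $p_j$ until $p_j^\sigma$ has been multiplied by $\exp\delta$. If the total of all increases in this epoch reaches $b$, interrupt the move and start a new epoch.
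3. While some $j$ has $p_j>0$ and $g_j<\mu\exp(-2\delta)$, lower $p_j$ until $p_j^\sigma$ has been multiplied by $\exp(-\delta)$, or until $p_j=0$. If the total of all decreases in this epoch reaches $b$, interrupt the move and start a new epoch.
4. Return $p$.

Raising $p_j$ does not decrease any entry of $Ax$, and lowering it does not increase any. Hence, throughout a move of $p_j$,

$$g_j\ge\mu\exp\delta\ \text{ in Step 2},\qquad g_j\le\mu\exp(-\delta)\ \text{ in Step 3}.\tag{11}$$

Moreover, lowering $p_j$ does not increase any other $g_k$. Step 3 thus preserves the bounds $g_k\le\mu\exp(2\delta)$ that hold at the end of Step 2. By Lemma 4 with $\tau=2\delta=\varepsilon/4$, the returned vector is an $\varepsilon$-equilibrium.

**Lemma 5** *Every interrupted epoch increases $\Phi$ by at least $\delta^2/128$.*

*Proof* Let $b_+$ and $b_-$ be the total increase and the total decrease. Both are at most $b$, and one of them equals $b$. Put $t=b_+\exp\delta-b_-\exp(-\delta)$, so that $|t|\le2b$. Integrating $\partial\Psi/\partial p_j=2\alpha g_j$ along the moves and using (11), we end with

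$$\Psi\ge\mu(1+2\alpha t),\qquad e^Tp=1+b_+-b_-.$$

For $|u|\le1/2$ we have $u-u^2\le\log(1+u)\le u$. The increase in $\Phi$ is therefore at least

$$t-2\alpha t^2-(b_+-b_-)\ \ge\ \frac\delta2(b_++b_-)-8b^2\ \ge\ \frac{\delta^2}{128}.\qquad\square$$

### 4.3 Counting the operations

By (9) and Lemma 5, the number of epochs is $T\le1+128\delta^{-2}\log n$. Each epoch has at most one interrupted move.

If $\sigma=0$, every upward move is interrupted, and every completed downward move sets a price to zero. An epoch then has at most $n+1$ moves.

Let $\sigma>0$. During an epoch $1/2\le e^Tp\le2$, so $p_j^\sigma\le2$ and $(Ax)_j\ge\frac12\min a_{ik}$. Also $\mu\le n^2\max a_{ik}$. By (11), after a downward move

$$p_j^\sigma\ge(Ax)_j/\mu\ge1/(2Rn^2).$$

So each good has at most $\delta^{-1}\log(4Rn^2)$ completed downward moves in one epoch.

To count upward moves, follow $\sigma\log p_j$ over the whole run. It starts at a value of at least $-\log n$ and never exceeds $\log2$. A completed upward move adds $\delta$ to it, while a downward move or a scaling subtracts at most $\delta$. The completed upward moves of $j$ thus outnumber its downward moves by at most $T+\delta^{-1}\log(2n)$.

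Altogether there are $O(nT\delta^{-1}\log(nR))$ moves. A move takes $O(n)$ operations, including the update of $Ax$ and $g$, and the start of an epoch takes $O(n^2)$.

For a fixed rational $\sigma$ and rational $A$, finite precision suffices. Omit the scaling, and use $\mu=\Psi/e^Tp$ and the limit $b\,e^Tp$, both evaluated at the start of the epoch. Then $e^Tp$ stays between $2^{-T}$ and $2^T$. If $\sigma>0$, the estimates above also bound every $|\log p_j|$ by a polynomial in the input length and $1/\varepsilon$. Prices can therefore be kept on a grid with polynomially many bits, rounding each move short, so that the factor $\exp(\pm\delta)$ and the limit $b$ are attained with at least $0.9\delta$ and $0.9b$ in place of $\delta$ and $b$. The tests can be evaluated approximately, so that a move is made only when the stated test holds and a step ends only when it fails with $2.5\delta$ in place of $2\delta$. The output is still an $\varepsilon$-equilibrium, and only the constants in the counts change. We have proved

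**Theorem 4** *Let $A$ be positive and symmetric, and let $\sigma\in[0,1)$. An $\varepsilon$-equilibrium can be computed with*

$$O\bigl(n^2\varepsilon^{-3}\log n\log(nR)\bigr)$$

*arithmetic operations, comparisons and evaluations of powers, where the constant does not depend on $\sigma$. For each fixed rational $\sigma$, the method is an FPTAS in the Turing model.*

For $\sigma=0$, this bound is better than that of Theorem 1 in $n$ and worse in $\varepsilon$. Its guarantee is a relative error for every single good.

## 5 Convergence of Tâtonnement

By Walras' law, (3) maps the interior of the simplex into itself. For $p$ in this interior, put

$$m_j=\frac{p_jg_j}{\Psi},\qquad\lambda_j=\frac{p_j}{m_j},\qquad V(p)=\sum_jp_j|d_j-1|.$$

Then $m$ is a probability vector, and $V$ is the total value of the excess demands and supplies. The numbers $m_is_{ij}=a_{ij}x_ix_j/\Psi$ are symmetric in $i$ and $j$, so $m^TS=m^T$. Formula (10) becomes

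$$d_j=(S\lambda)_j/\lambda_j.\tag{12}$$

### 5.1 Tâtonnement increases the potential

Write $\mathrm{KL}(m\|p)=\sum_jm_j\log(m_j/p_j)$, and let $p^+$ be the result of one step of (3). The first inequality in the next proof is a Jensen step in the manner of Baum and Eagon [5].

**Lemma 6** $\ \Phi(p^+)-\Phi(p)\ \ge\ \eta R^{-2}\,\mathrm{KL}(m\|p)\ \ge\ \eta R^{-2}\,V(p)^2/8.$

*Proof* Let $\rho_j=p_j^+/p_j=1-\eta+\eta d_j$. Then $\Psi(p^+)/\Psi(p)=\sum_{i,j}m_is_{ij}(\rho_i\rho_j)^\alpha$. Using the concavity of the logarithm twice, we get

$$\Phi(p^+)-\Phi(p)\ge\sum_jm_j\log\rho_j\ge\eta\sum_jm_j\log d_j.$$

For a probability vector $\nu$, let

$$J(\nu)=\log\sum_k\nu_k\lambda_k-\sum_k\nu_k\log\lambda_k.$$

This function is concave and nonnegative, and $J(m)=\mathrm{KL}(m\|p)$. Let $s_j$ be row $j$ of $S$. By (12) and $m^TS=m^T$,

$$\sum_jm_j\log d_j=\sum_jm_jJ(s_j).$$

We have $s_{jk}/m_k=a_{jk}\Psi/((Ax)_j(Ax)_k)\ge R^{-2}$. So $s_j$ is a mixture of $m$, with weight $R^{-2}$, and another probability vector. Hence $J(s_j)\ge R^{-2}J(m)$, which proves the first inequality.

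For the second, $V=\|S^Tp-p\|_1\le2\|p-m\|_1$ because $S^Tm=m$. Pinsker's inequality completes the proof. □

If $p^0=e/n$, then (9) and Lemma 6 give

$$\sum_{t\ge0}V(p^t)^2\le8R^2\eta^{-1}\log n.\tag{13}$$

### 5.2 Convergence of the prices

Write $d_j=p_j^{-\sigma}G_j$, where $G_j=\sum_ia_{ij}p_i/(Ax)_i$. Note that $G_j\le RG_k$ for all $j,k$. For $\sigma>0$ and $B\ge R$, consider the convex cone

$$\mathcal K_B=\{p>0:\ p_j^\sigma\le Bp_k^\sigma\ \text{ for all } j,k\}.$$

If $p\in\mathcal K_B$, then the vector with entries $p_jd_j=x_jG_j$ is also in $\mathcal K_B$, since $B^\alpha R^\sigma\le B$. So (3) preserves $\mathcal K_B$, and every orbit stays in a compact subset of the interior of the simplex. For $\sigma=0$ we have $\lambda_j=\Psi/(Ap)_j\in[1/R,R]$. In both cases, the numbers $\lambda_j$ are bounded away from 0 and $\infty$ along an orbit.

Let $q_j=\sqrt{p_j}$ and $f(q)=\Phi(q_1^2,\dots,q_n^2)$. The function $f$ is real analytic near the closure of the orbit, also when $\sigma=0$. Put $\chi^2=\sum_jm_j(\lambda_j-1)^2$. With positive constants $c,c'$ that depend on the orbit, we have

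$$\|\nabla f(q)\|^2=4\sum_jm_j(\lambda_j-1)^2/\lambda_j\le c'\chi^2,$$

$$\mathrm{KL}(m\|p)=\sum_jm_j(\lambda_j-1-\log\lambda_j)\ge c\chi^2,$$

$$\|q^+-q\|^2\le\sum_jp_j(d_j-1)^2=\sum_jm_j\bigl((S\lambda)_j-\lambda_j\bigr)^2/\lambda_j\le c'\chi^2.$$

The last bound holds because $Se=e$ and $S$ is nonexpansive in the $m$-weighted Euclidean norm. Together with Lemma 6, these give a constant $c''>0$ with

$$f(q^{t+1})-f(q^t)\ge c''\,\|\nabla f(q^t)\|\,\|q^{t+1}-q^t\|.\tag{14}$$

They also show that the orbit is stationary from the first time that $f$ fails to increase.

Suppose that $f$ always increases. We follow the argument of [1]. Let $\Delta_t=\lim_sf(q^s)-f(q^t)>0$. The Łojasiewicz inequality states that, near any point $\bar q$ where $f$ is analytic,

$$|f(q)-f(\bar q)|^{1-\zeta}\le M\|\nabla f(q)\|$$

for some $\zeta\in(0,1)$ and $M$. The set of limit points of the orbit is compact, and $f$ is constant on it. So one pair $\zeta,M$ gives $\Delta_t^{1-\zeta}\le M\|\nabla f(q^t)\|$ for all large $t$. By concavity and (14),

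$$\Delta_t^\zeta-\Delta_{t+1}^\zeta\ge\zeta\Delta_t^{\zeta-1}(\Delta_t-\Delta_{t+1})\ge(\zeta c''/M)\,\|q^{t+1}-q^t\|.$$

The orbit thus has finite length, and $p^t$ converges to some $p^*$.

Demand is continuous at $p^*$. If $p_j^*>0$, then (3) gives $d_j(p^*)=1$. If $p_j^*=0$, then $d_j(p^*)\le1$, since otherwise $p_j^t$ would eventually increase at every step. So $p^*$ is an equilibrium.

### 5.3 The number of rounds

Let $\sigma>0$ and $p^0=e/n$. The orbit, and the segments between its points, lie in $\mathcal K_R$. On this part of the simplex,

$$\frac{s_{ik}}{p_k}=\frac{a_{ik}p_k^{-\sigma}}{\sum_lp_l\,a_{il}p_l^{-\sigma}}\in[R^{-2},R^2],$$

and so $d_k\in[R^{-2},R^2]$. Also, term $i$ makes up a fraction at most $R^2p_i$ of the sum $G_j$. Differentiating $\log G_j$ along the segment from $p$ to $p^+$ therefore gives

$$|\log G_j(p^+)-\log G_j(p)|\le2R^2\|p^+-p\|_1=2R^2\eta V(p).$$

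Now

$$\log d_j(p^+)=\log d_j-\sigma\log(1-\eta+\eta d_j)+\log G_j(p^+)-\log G_j(p).$$

As a function of $\log d_j$, the quantity $\log(1-\eta+\eta d_j)$ vanishes at 0 and has derivative in $[\eta R^{-2},1]$. With $v_t=\max_j|\log d_j(p^t)|$, we get

$$v_{t+1}\le(1-\sigma\eta R^{-2})\,v_t+2R^2\eta V(p^t).$$

Take Euclidean norms over a finite range of $t$, and use $v_0\le2\log R$ and (13). This gives

$$\Bigl(\sum_tv_t^2\Bigr)^{1/2}\le\frac{R^2}{\sigma\eta}\Bigl(2\log R+2R^3\sqrt{8\eta\log n}\Bigr).$$

If $v_t\le\varepsilon/2$ with $\varepsilon<1$, then $p^t$ is an $\varepsilon$-equilibrium. Collecting these results, we have

**Theorem 5** *Let $A$ be positive and symmetric, $\sigma\in[0,1)$, and $\eta\in(0,1]$.*

1. *From every positive starting vector, the tâtonnement (3) converges to an equilibrium.*
2. *If $p^0=e/n$, then $V(p^t)\le\varepsilon$ in all but at most $8R^2\log n/(\eta\varepsilon^2)$ rounds.*
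3. *If $p^0=e/n$ and $\sigma>0$, then $p^t$ is an $\varepsilon$-equilibrium in all but $O\bigl(R^{10}\log n/(\sigma\eta\varepsilon)^2\bigr)$ rounds.*

The bound in part 3 depends on a power of $R$, whereas Theorem 4 depends on $\log R$. The network of Section 3 shows that this difference is real.

**Corollary 1** *Fix rationals $\sigma\in(0,1/2)$ and $\eta\in(0,1]$. There is a constant $\varepsilon'>0$ with the following property. Suppose that, for all positive symmetric $A$, the process (3) started at $e/n$ reaches an $\varepsilon'$-equilibrium in a number of rounds polynomial in $n$ and $\log R$. Then every problem in PPAD can be solved in polynomial time.*

*Proof* In Section 3, take $H=2^n$ and let the sink buy her own good. The matrix (8) is then symmetric, and $\log R=O(n)$.

We have $p_o^+\ge p_os_{oo}$, and $1-s_{oo}=O(n^2/H)$ as long as $p_o\ge1/(2n)$. Hence $p_o^t\ge3/(4n)$ for $\Omega(2^n/n^2)$ rounds. Every good can be reached from $o$. So by Lemmas 2 and 3, any $(\varepsilon/2)$-equilibrium close to one of these iterates solves the circuit.

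In logarithmic prices, both (3) and $\log d$ have a bounded Lipschitz constant in the maximum norm. Polynomially many rounds can therefore be simulated accurately with polynomially many bits. Take $\varepsilon'=\varepsilon/4$, and decode and test each simulated iterate. □

## 6 Further Remarks

We close with some remarks on the scope of the results and on open questions.

First, the experiments in [21] found that few traders have a positive price in symmetric Leontief equilibria, and its authors asked whether bilateral balance is a good policy. With any positive elasticity, Lemma 4 shows that all equilibrium prices of a positive symmetric economy are within a factor $R^{1/\sigma}$ of each other. So zero prices occur only at $\sigma=0$. Theorem 5 identifies a benefit of symmetry that holds there as well: the process (3) cannot cycle.

Second, Theorem 4 is polynomial in $1/\varepsilon$ and not in $\log(1/\varepsilon)$. At $\sigma=0$ the latter is unlikely. By Lemma 4, the equilibria are then the KKT points of a quadratic form on the simplex, and computing such a point is CLS-complete [13, 14]. For a fixed $\sigma\in(0,1/2)$, we do not know the complexity of the symmetric problem at exponentially small accuracy.

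Third, Theorem 3 and part 3 of Theorem 5 do not cover $\sigma=0$. The constant in Theorem 3 depends on $\sigma$ and has not been optimized, and its proof uses both inequalities in (2). If only $d_j\le1+\varepsilon$ is required, then the price bound in Lemma 3 and Walras' law give hardness for inverse-polynomial $\varepsilon$. We leave open whether that weaker problem is hard for a constant $\varepsilon$.

Finally, the positive results use a common elasticity and positive coefficients, and Theorem 5 uses the multiplicative rule (3) with a common step size. It would be interesting to know whether convergence survives when different markets adjust at different speeds.
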